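# Minimal structurally sign herdable digraphs: tight orders of size for acyclic and arbitrary network structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many edges a linear time-invariant system needs in order to be structurally sign ($\mathcal{SS}$) herdable. A structurally controllable digraph with $n$ nodes and one leader remains so on a spanning subgraph with at most $2n-2$ edges. We show that herdability, although a weaker requirement, admits no such sparse subgraph in general. Call an $\mathcal{SS}$ herdable signed digraph minimal if deleting any edge destroys herdability for every choice of the remaining magnitudes. We prove that the largest number of edges of a minimal digraph with one leader and at most $n$ nodes is $\Theta(n^2)$. For acyclic digraphs it is $\Theta(n^{3/2})$, and for acyclic digraphs with at most $L\ge2$ layers it is $\Theta(n\min\{L,\sqrt n\})$. We also show that a minimal digraph has $O(n^{3/2}\sqrt{\nu+1})$ edges if $\nu$ nodes meet all its cycles. The upper bounds hold for any number of leader or driver nodes.

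## 1 Introduction

The structural controllability of a network is always carried by few of its edges. Lin [1] showed that a digraph is structurally controllable exactly when it is spanned by a cactus, and the size of a cactus is linear in the number of nodes. This fact underlies the study of driver nodes and critical links through matchings [2]. Herdability asks only that the state can be steered into the positive orthant. It is therefore natural to expect that it too is carried by few edges.

Herdability was introduced by Ruf, Egerstedt and Shamma [3, 4], who related it to the range of the controllability matrix and to the signs of walks from the leader. Graph partitions were used in [5], and trees and clustering balanced digraphs were treated in [6]. Pradeep and Tripathy [7] defined a signed digraph to be $\mathcal{SS}$ herdable if some choice of edge magnitudes makes it herdable. They sought a counterpart of Lin's cactus and proposed a criterion based on layerwise unisigned subgraphs of a signed layered graph. A sufficient condition for temporal networks followed in [8]. Edge-minimal digraphs have also been characterized for the structural controllability of ensembles [9].

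The size that a herding counterpart of the cactus must have does not seem to have been examined. We determine it up to constant factors. The proofs start from the definition of $\mathcal{SS}$ herdability and do not use the criterion of [7]. The paper contributes the following.

- *Arbitrary digraphs*: There are $\mathcal{SS}$ herdable digraphs with one leader, at most $n$ nodes and $\Omega(n^2)$ edges, none of which can be deleted. The trivial bound $n^2$ thus has the right order.
- *Acyclic digraphs*: With at most $L$ layers, the largest minimal digraphs have $\Theta(n\min\{L,\sqrt n\})$ edges. Without a restriction on the layers, they have $\Theta(n^{3/2})$ edges.
- *Effect of cycles*: If $\nu$ nodes meet all cycles, then $O(n^{3/2}\sqrt{\nu+1})$ edges suffice. A quadratic number of edges can therefore be needed only when $\nu=\Omega(n)$.

The lower bounds borrow two ideas. Straight lines serve as unique cheapest paths in lower bounds for distance preservers [10, 11]. Here the lines wind around a cylinder, and their winding is recorded by a delay. Encoding arithmetic by sign conditions on vectors goes back to von Staudt and to the universality theorems [12, 13]. Here it is needed because a subgraph may choose its magnitudes afresh, so that no weight can be prescribed.

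Section 2 collects the background, and Section 3 poses the problem. Section 4 proves the upper bounds and develops tools for forcing edges. Section 5 gives the two constructions and the main theorem. Section 6 treats multiple leaders, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Notation and Background

### 2.1 Notation and Matrix Theory

We write $x\gg0$ if every entry of $x$ is positive. The coefficient of $z^k$ in a polynomial or series $P$ is $P_k$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. We use Carathéodory's theorem in its conic form: a nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

### 2.2 Graph Theory

A signed digraph $\mathcal G$ has a sign on every edge. Loops are allowed, and parallel edges are not. A *realization* is a matrix $\mathcal A=(a_{vu})$ in which $a_{vu}$ has the sign of the edge $(u,v)$ and is zero if there is no such edge. A *weak realization* may also give weight zero to some edges.

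The weight of a walk, or of a family of cycles, is the product of its edge weights. A *cycle family* is a set of node-disjoint cycles. Expanding the determinant gives

$$\det(I-z\mathcal A)=\sum_{\text{cycle families}}(-1)^{\#\text{cycles}}\,(\text{weight})\,z^{\#\text{nodes}}. \tag{1}$$

An acyclic digraph has *at most $L$ layers* if every path has at most $L$ nodes. When all nodes are reachable from the leader, this says that the signed layered graph of [7] has at most $L$ nonempty layers.

### 2.3 Controllability and Structural Controllability

We consider the system

$$\dot x(t)=\mathcal Ax(t)+\mathcal Bu(t),\qquad x(t)\in\mathbb R^n,$$

with controllability matrix $\mathcal C(\mathcal A,\mathcal B)=[\mathcal B\mid\mathcal{AB}\mid\dots\mid\mathcal A^{n-1}\mathcal B]$. Until Section 6 there is one leader, and $\mathcal B$ is its unit vector.

**Theorem 1** (Lin [1]). *A digraph has controllable weights if and only if every node is reachable from the leader and the nodes can be partitioned into a path starting at the leader and a cycle family. In that case the controllable weights are dense.*

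A spanning out-tree has $n-1$ edges, and so do the path and the cycle family together. Hence at most $2n-2$ edges are needed for structural controllability.

### 2.4 Herdability

The system is herdable if, from every initial state, all state components can be driven above any given threshold in finite time.

**Proposition 1** ([4, Corollary 1]). *The pair $(\mathcal A,\mathcal B)$ is herdable if and only if $\operatorname{Im}\mathcal C(\mathcal A,\mathcal B)$ contains a vector $x\gg0$.*

**Definition 1** ([7]). A signed digraph is *$\mathcal{SS}$ herdable* if it has a herdable realization.

## 3 Motivation and Problem Statement

**Definition 2.** An edge $e$ of an $\mathcal{SS}$ herdable digraph $\mathcal G$ is *critical* if $\mathcal G-e$ is not $\mathcal{SS}$ herdable. The digraph is *minimal* if all its edges are critical.

**Lemma 1.** *A signed digraph with a herdable weak realization is $\mathcal{SS}$ herdable. Consequently, every $\mathcal{SS}$ herdable digraph $\mathcal G$ has a minimal spanning subgraph, and every such subgraph contains all critical edges of $\mathcal G$.*

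*Proof.* The condition $\mathcal C(\mathcal A,\mathcal B)\delta\gg0$ is open in $\mathcal A$, so zero weights can be replaced by small weights of the required signs. A minimal subgraph is obtained by deleting noncritical edges one at a time. If it omits $e$, the first assertion shows that $\mathcal G-e$ is $\mathcal{SS}$ herdable. ∎

Minimal digraphs thus play the role of cacti: a digraph is $\mathcal{SS}$ herdable exactly when one of them spans it. If all edges are positive, they are the out-trees rooted at the leader. With mixed signs, a node of an acyclic digraph may need several incoming edges.

**Example 1.** Take leader 1, positive edges $(1,2),(1,5),(2,5),(5,6)$ and negative edges $(2,3),(3,4)$. Let $x=\sum_k\delta_k\mathcal A^k\mathcal B$. Then $x_3>0$ requires $\delta_2<0$, while

$$x_5=a_{51}\delta_1+a_{52}a_{21}\delta_2,\qquad x_6=a_{65}(a_{51}\delta_2+a_{52}a_{21}\delta_3).$$

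Unit magnitudes and $(\delta_0,\dots,\delta_3)=(1,2,-1,2)$ give $x=(1,2,1,2,1,1)^\top$. Deleting $(1,5)$ makes $x_5$ negative, and deleting $(2,5)$ makes $x_6$ negative. Deleting any other edge makes a node inaccessible. Hence this digraph is minimal.

The example raises two questions.

- How many edges can a minimal digraph with at most $n$ nodes have? We denote the maximum by $\mu(n)$.
- How does the answer change for acyclic digraphs with at most $L$ layers? We denote this maximum by $\mu(n,L)$.

## 4 Removable and Forced Edges in Arbitrary Networks

### 4.1 Removable edges

**Lemma 2.** *Let $\mathcal G$ be minimal with $n$ nodes, and let $R$ be a set of $\nu$ nodes. Let $F$ be a set of edges of $\mathcal G-R$ such that every walk in $\mathcal G-R$ makes at most one step along $F$. Then $|F|\le(\nu+1)n$.*

*Proof.* By Proposition 1, there are a realization and inputs for which the recursion $x(0)=0$, $x(t+1)=\mathcal Ax(t)+\mathcal Bu(t)$ gives $x(n)\gg0$. For $s\in\mathbb R^F_{\ge0}$, obtain $\mathcal A(s)$ by multiplying the weight of each $e\in F$ by $s_e$. Let $\Pi$ be the coordinate projection onto $R$, and define

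$$x^s(0)=0,\qquad x^s(t+1)=\mathcal A(s)\big[(I-\Pi)x^s(t)+\Pi x(t)\big]+\mathcal Bu(t).$$

Each entry of $x^s(t)$ is a sum over walks whose interior nodes avoid $R$. It is therefore affine in $s$. Moreover, $x^s=x$ when $s=\mathbf 1$.

Apply Carathéodory's theorem to the linear part of

$$s\mapsto\big(x^s(n),\Pi x^s(1),\dots,\Pi x^s(n)\big)\in\mathbb R^{(\nu+1)n}.$$

It gives $s\ge0$ with at most $(\nu+1)n$ nonzero entries and the same image as $\mathbf 1$. Since $\Pi x^s(t)=\Pi x(t)$, the sequence $x^s$ obeys the ordinary recursion for $\mathcal A(s)$, and $x^s(n)\gg0$. By minimality and Lemma 1, no entry of $s$ is zero. ∎

**Proposition 2.** *Let $\mathcal G$ be minimal with $n$ nodes.*

1. *If $\mathcal G$ is acyclic with at most $L$ layers, it has at most $(L-1)n$ edges.*
2. *If $\nu$ nodes meet all cycles, it has at most $2n^{3/2}\sqrt{\nu+1}+2\nu n$ edges.*

*Proof.* For the first part, label each edge by the largest number of nodes on a path ending at its head. The labels lie in $\{2,\dots,L\}$ and increase strictly along walks. By Lemma 2 with $R=\emptyset$, each label occurs at most $n$ times.

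For the second part, let $R$ consist of the $\nu$ nodes. At most $2\nu n$ edges meet $R$. Order $\mathcal G-R$ topologically, and call the difference between the positions of the ends of an edge its span. By Lemma 2, at most $(\nu+1)n$ edges leave any initial segment. The spans therefore sum to at most $(\nu+1)n^2$. Put $k=\sqrt{(\nu+1)n}$. At most $kn$ edges have span at most $k$, and at most $(\nu+1)n^2/k=kn$ have a larger span. ∎

### 4.2 Specifications and forced edges

For the lower bounds, we first force edges by inequalities on signals. We then convert these inequalities into the requirement of herdability.

Let $\mathcal H$ be a signed digraph. Its *sources* are the nodes without incoming edges. A *run* of a weak realization is a sequence $x(t)$, $t\in\mathbb Z$, that vanishes for all sufficiently negative $t$ and satisfies

$$x_v(t+1)=\sum_u a_{vu}x_u(t)\qquad\text{whenever $v$ is not a source}.$$

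The signals at the sources are otherwise arbitrary. Runs are only an algebraic device; the system itself evolves in continuous time.

**Definition 3.** A *specification* on $\mathcal H$ consists of the following data.

- A time $T$ and integers $J_v\ge2$. The values $x_v(t)$ with $T-J_v\le t\le T$ are the *samples*.
- A program that starts from the samples and the constant $1/2$ and performs a fixed sequence of additions, subtractions and multiplications.
- A list of strict inequalities between computed values.

Its *size* is the total number of samples, operations and inequalities. A *solution* is a weak realization together with a run that satisfies the inequalities. An edge is *forced* if its weight is nonzero in every solution.

A *witness of horizon $\tau$* is a solution with all edge weights nonzero and $x(t)=0$ for $t<T-\tau$. Here we also require that all $J_v\le\tau$ and that every node is within distance $\tau$ of a source.

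**Lemma 3.** *Suppose a specification of size $N$ on $\mathcal H$ has a witness of horizon $\tau$. Then there is an $\mathcal{SS}$ herdable digraph $\mathcal G$ with $O(N+\tau)$ nodes that contains $\mathcal H$, up to edge signs, and in which every forced edge is critical. It has one leader, and the leader has no incoming edge. If $\mathcal H$ is acyclic and its paths have at most $\tau$ edges, then $\mathcal G$ is acyclic with $O(\tau)$ layers.*

The proof is given in Appendix A. The number of nodes of $\mathcal G$ does not depend on the number of edges of $\mathcal H$, which is what makes dense examples possible.

Weights entering a node of small in-degree can be specified directly.

**Lemma 4.** *Consider a specification with a witness of horizon $\tau$, and a set $E_0$ of edges. For each $e\in E_0$, let $a_e^*>0$ be a constant computed by the program, and suppose the witness weight of $e$ lies in $(a_e^*/2,2a_e^*)$. Assume that all walks ending at the head $v$ of $e$ use only positive edges, and that one of the following holds:*

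1. *$v$ has one in-neighbour $u$;*
2. *$v$ has two in-neighbours $u,u'$, and for some source $s$ and some $k\le\tau$, exactly one of them is the end of a walk of length $k$ from $s$.*

*Then the specification can be extended, at cost $O(|E_0|)$ in size, so that $a_e^*/2<a_e<2a_e^*$ for all $e\in E_0$ in every solution. The extension has a witness of horizon $\tau+2$.*

*Proof.* In the first case put $D=x_u(T-1)$. In the second put

$$D=x_u(T-1)x_{u'}(T-2)-x_u(T-2)x_{u'}(T-1).$$

Cramer's rule, applied to the recursion at $v$, gives $a_eD=D'$, where $D'$ is computed from the samples in $O(1)$ operations. Add the inequalities $a_e^*D^2/2<DD'<2a_e^*D^2$. They hold exactly when $D\ne0$ and $a_e$ lies in the required interval.

Fix the witness weights, and regard the samples as linear forms in the source values at times $T-\tau-2,\dots,T$. By positivity there is no cancellation, so the forms occurring in $D$ are nonzero. In the second case, $x_u(T-1)$ is not proportional to $x_u(T-2)$, because it involves a later source value. By hypothesis it is not proportional to $x_{u'}(T-1)$ either. Unique factorization shows that $D$ is a nonzero polynomial. An arbitrarily small change of the source values therefore makes all these polynomials nonzero and preserves the earlier inequalities. ∎

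### 4.3 The shift module

From now on, $w$ is an integer larger than a suitable absolute constant. Put

$$\theta=2^{-w^3},\qquad g_c=\theta^{\,wc(c+1)}\ \ (1\le c\le w),\qquad \eta=2^{-w^7},\qquad\rho=\eta^2.$$

Then $w\eta=o(g_w)$, $w^{8w}\rho<\eta$, and

$$(w+1)^w\,16^{w^2}\,\theta<\tfrac18. \tag{2}$$

**Definition 4.** A *module* has *entries* $e_0,\dots,e_{w-1}$, *relays* $r_{-w},\dots,r_{w-1}$, *exits* $v_0,\dots,v_{w-1}$, a *probe line* $p_0,\dots,p_{2w-1}$ and a *readout line* $q_0,\dots,q_{w-1}$. Its edges are all positive and are listed below.

| Edge | Range | Nominal weight |
|---|---|---|
| $r_i\to v_j$ | $1\le j-i\le w$ | $g_{j-i}$ |
| $e_i\to r_i$ | $0\le i<w$ | $\rho^2$ |
| $r_i\to r_{i-w}$ | $0\le i<w$ | $\rho$ |
| $p_k\to p_{k+1}$ | $0\le k<2w-1$ | $1$ |
| $p_{w-1-i}\to r_i$ | $-w\le i<w$ | $1$ |
| $v_j\to q_j$ | $0\le j<w$ | $1$ |
| $q_{j+1}\to q_j$ | $0\le j<w-1$ | $1$ |

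The $w^2$ edges in the first row are *dense*, and $j-i$ is their *slope*. The other edges are *sparse*.

The *chain* consists of $w$ modules, where exit $v_j$ of each is identified with entry $e_j$ of the next. The *ring* consists of one module in which $v_j$ is identified with $e_j$.

For each entry $e_i$ and slope $c$ there is one *crossing* of the module:

$$e_i\to r_i\to v_{i+c}\quad(i+c<w),\qquad e_i\to r_i\to r_{i-w}\to v_{i+c-w}\quad(i+c\ge w).$$

Every dense edge belongs to exactly one crossing. A crossing of slope $c$ from $e_i$ to $v_j$ with $h$ edges has nominal weight $\rho^hg_c$ and satisfies

$$j+wh=i+2w+c. \tag{3}$$

Thus it shifts the index by $c$ modulo $w$, and wrapping around costs one extra step.

Weights are *admissible* if every sparse weight is within a factor 2 of its nominal value and every dense weight of slope $c$ lies in $[0,8^wg_c]$. A crossing then has at most $16^w$ times its nominal weight. For a given module, let $P_k$ be the total weight of the walks of length $k$ from its node $p_0$ to its node $q_0$.

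**Lemma 5.** *The following hold in both the chain and the ring.*

1. *The heads of the sparse edges satisfy the conditions of Lemma 4 when $\tau\ge6w$.*
2. *For nominal weights and $k\le8w$, we have $|P_k-wg_c|<\eta$ if $k=w+2+c$ with $1\le c\le w$, and $P_k<\eta$ otherwise.*
3. *Suppose the weights are nonnegative, the sparse weights are within a factor 2 of nominal, and $P_{w+2+c}\le4wg_c$ for every module and slope $c$. Then the weights are admissible.*

*Proof.* (1) The heads with two in-neighbours are the relays and the nodes $q_j$ with $j<w-1$. One in-neighbour of a relay lies on the probe line and ends only one walk from a source. In the chain, the other is reachable from an entry of the first module within $3w$ steps. In the ring, the other lies on a triangle $v_i\to r_i\to r_{i-w}\to v_i$, so it ends walks from $p_0$ of two different lengths, both at most 7. For $q_j$, the walk $p_0\to r_{w-1}\to r_{-1}\to v_j$ has length 3, whereas $q_{j+1}$ is at distance 4 from $p_0$.

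(2) Each dense edge of slope $c$ determines the path

$$p_0\to\dots\to p_{w-1-i}\to r_i\to v_j\to q_j\to\dots\to q_0,$$

which has length $w+2+c$ and nominal weight $g_c$. Every other walk from $p_0$ to $q_0$ has weight at most $\rho$. At most $w^k$ walks of length $k$ end at $q_0$.

(3) The displayed path has at most $2w+1$ sparse edges, each of weight at least $1/2$. Its dense edge therefore has weight at most $2^{2w+1}\cdot4wg_c\le8^wg_c$. ∎

## 5 The Size of Minimal $\mathcal{SS}$ Herdable Digraphs

A specification of linear size cannot examine the dense edges individually. By Lemma 5, however, one inequality can bound a *sum* of $w$ dense weights from above. In both constructions, one further inequality bounds a *product* of $w$ dense weights from below, so that no factor can vanish. The upper bounds ensure that competing products cannot take its place.

### 5.1 Acyclic digraphs

In the chain, the product is the weight of a path that uses the same slope in every module.

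**Proposition 3.** *The chain has a specification of size $O(w^2)$, with a witness of horizon $O(w)$, that forces all its $w^3$ dense edges.*

The proof is given in Appendix B.

### 5.2 Digraphs with cycles

In the ring, the product is the weight of the cycle family formed by all crossings of one slope. It is read from a coefficient of the determinant (1).

**Example 2.** Although the estimates require large $w$, the structure is visible for $w=3$. The crossings of slope 2 in the ring are $v_0\to r_0\to v_2$, $v_2\to r_2\to r_{-1}\to v_1$ and $v_1\to r_1\to r_{-2}\to v_0$. They form a cycle with $2w+2=8$ nodes and nominal weight $\rho^8g_2^3$, which contributes to the coefficient of $z^8$. Slopes 1 and 3 contribute in the same way to $z^7$ and $z^9$.

**Proposition 4.** *The ring, with one additional node, has a specification of size $O(w)$, with a witness of horizon $O(w)$, that forces all its $w^2$ dense edges.*

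The proof is given in Appendix C. We can now answer the questions of Section 3.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $n\ge2$ and $L\ge2$,*

$$c_0n^2\le\mu(n)\le n^2$$

*and*

$$c_0\,n\min\{L,\sqrt n\}\le\mu(n,L)\le n\min\{L-1,\,2\sqrt n\}.$$

*In particular, the largest minimal acyclic digraphs with at most $n$ nodes have $\Theta(n^{3/2})$ edges.*

*Proof.* The bound $n^2$ is trivial, and the other upper bound is Proposition 2.

Proposition 4 and Lemma 3 give an $\mathcal{SS}$ herdable digraph with at most $Kw$ nodes and at least $w^2$ critical edges, where $K\ge1$ is an absolute constant. By Lemma 1, a minimal spanning subgraph retains these edges. Taking $w=\lfloor n/K\rfloor$ gives the first lower bound.

Next, take $k$ disjoint chains, each with the specification of Proposition 3. Their paths have $O(w)$ edges. After enlarging $K$, Lemma 3 gives an acyclic $\mathcal{SS}$ herdable digraph with at most $Kkw^2$ nodes, at most $Kw$ layers and at least $kw^3$ critical edges. Choose

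$$w=\big\lfloor\min\{L,\sqrt n\}/K\big\rfloor,\qquad k=\big\lfloor n/(Kw^2)\big\rfloor.$$

Then $k\ge1$, and Lemma 1 gives $\mu(n,L)\ge kw^3\ge nw/(2K)$.

If the chosen $w$ is too small for the constructions, then $n$, respectively $\min\{L,\sqrt n\}$, is bounded by a constant. The positive out-star, which has two layers and $n-1$ edges, covers these cases. ∎

**Remark 1.** Suppose a class of signed digraphs has the property that a digraph is $\mathcal{SS}$ herdable exactly when a member of the class spans it. The class must contain every minimal digraph. By Theorem 2, it therefore has members with $\Omega(n^2)$ edges and acyclic members with $\Omega(n^{3/2})$ edges.

## 6 Minimal digraphs with multiple leader nodes

Following [7], leaders share one input, whereas drivers have independent inputs. Minimality again refers to the edges between state nodes.

**Proposition 5.** *Proposition 2 holds for every fixed input matrix $\mathcal B$. For $n\ge4$ and $1\le m\le n/2$, the bounds of Theorem 2 hold, with a smaller absolute constant, for digraphs with $m$ leaders and for digraphs with $m$ drivers.*

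*Proof.* Lemmas 1 and 2 use no property of $\mathcal B$. For the lower bounds, take an example from Theorem 2 with at most $\lfloor n/2\rfloor$ nodes and add $m-1$ isolated nodes. As drivers, the new nodes are controlled independently. As leaders with unit input gain, they repeat the row of $\mathcal C$ belonging to the original leader, which has no incoming edge. In both cases the same sets of edges give $\mathcal{SS}$ herdability. ∎

## 7 Conclusion

Structural controllability with one leader needs fewer than $2n$ edges. We have shown that $\mathcal{SS}$ herdability needs, in the worst case, $\Theta(n^2)$ edges in general and $\Theta(n\min\{L,\sqrt n\})$ edges in acyclic digraphs with at most $L$ layers. The constructions use magnitudes of very different sizes, and the constants have not been optimized. The bound $O(n^{3/2}\sqrt{\nu+1})$ is sharp for $\nu=0$ and for $\nu$ proportional to $n$. Its sharpness in the intermediate range remains open.

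## Appendix

### A Proof of Lemma 3

Each sample is a nonzero polynomial in the weights and in the source values at times $T-2\tau,\dots,T$. After a small perturbation, we may therefore assume that no sample of the witness is zero. Set its source signals to zero after time $T$.

We build a larger weighted digraph together with a run, and call these the *reference* weights and run.

*Step 1: Free nodes.* Start with a path $s_0\to\dots\to s_{2\tau+1}$ of unit weights. The leader $s_0$ carries a unit impulse at time $T-2\tau-1$. Any nonzero signal supported in $[T-2\tau,T+1]$ can be produced at one new node: give the edge from $s_k$ the value required at time $T-2\tau+k$, omitting it if that value is zero. Call such a node *free*. Attach $\mathcal H$ with its witness weights, making each source a free node that carries its witness signal.

An *imitation* is a weak realization of the signed digraph being built, together with a run whose state at time $T+2$ has the reference sign wherever the reference state is nonzero. A statement is *enforced* if it holds in every imitation. Nodes added later send no edges to earlier nodes, so enforced statements remain enforced.

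*Step 2: Comparators.* The *profile* of a node $g$ is

$$(g_1,g_2,g_3)=\big(x_g(T-1),x_g(T),x_g(T+1)\big).$$

We identify a node with its profile; in this appendix, subscripts on $f,g,h$ denote profile coordinates. A *comparator* for $\sum_i c_ig^{(i)}$ is a new node with edges of weight $c_i$ from the nodes $g^{(i)}$, followed by a path of two further nodes with unit weights.

At time $T+2$, these three nodes hold the three coordinates of the combination. In every imitation there are therefore coefficients $c_i'$, with $c_ic_i'\ge0$, such that $\sum_i c_i'g^{(i)}$ has the reference sign in each coordinate where the reference combination is nonzero. We attach a one-term comparator to each node whose profile is used below. This enforces the signs of its nonzero coordinates.

A *register* is a node $g$ whose reference profile has $g_1g_2\ne0$. Its *value* is $g_2/g_1$. A free node provides a register with any nonzero reference value.

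A *linked pair* consists of a free node $g$, with nonzero reference signal at times $T-2,T-1,T$, and a node $g'$ whose only incoming edge comes from $g$ and has weight 1. The reference profile of $g'$ can be any triple of nonzero numbers. In every imitation, $g_3'/g_2'$ is the value of $g$. Hence $g_3'/g_1'$ is the product of the values of $g$ and $g'$.

Each of the following inequalities can be enforced with $O(1)$ new nodes, provided it holds in the reference.

**(R1)** $|g_j/g_i|<|h_j/h_i|$, where $i\ne j$ and the two ratios are nonzero and have the same sign.

Use a comparator for $\kappa h/h_i-g/g_i$, with $\kappa<1$ close to 1. Its coordinate $i$ is negative, and its coordinate $j$ has the sign of the ratios. In an imitation the combination can be written as $ah/h_i-bg/g_i$ with $a,b\ge0$. The two signs give $a<b$ and $a|h_j/h_i|>b|g_j/g_i|$, which imply the claim.

**(R2)** $0<\alpha\beta<\gamma\delta$, for register values $\alpha,\beta,\gamma,\delta$.

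For small $\epsilon>0$, take linked pairs with reference values $(1+\epsilon)\alpha,(1+\epsilon)\beta$ and $(1-\epsilon)\gamma,(1-\epsilon)\delta$. Use (R1) to compare each new value with the old one, and once more to compare the two products.

**(R3)** $\alpha+\beta<\gamma$, or $\alpha+\beta>\gamma$, for positive register values.

For the first inequality, choose $a>\alpha/\gamma$ and $b>\beta/\gamma$ with $a+b<1$. Take nodes with reference profiles

$$f=(1,1,1),\qquad g=(1,a,-\epsilon),\qquad h=(-\epsilon,b,1),$$

each the second node of a linked pair. The quantities

$$X=\frac{g_2/g_1}{f_2/f_1},\qquad Y=\frac{f_3/f_2}{h_3/h_2}$$

are quotients of positive register values, with reference values $a$ and $b$. Enforce $\alpha/\gamma<X$ and $\beta/\gamma<Y$ by (R2).

With $\epsilon$ small, choose $1/(1-\epsilon)<\kappa<1/(a+b)$ and add a comparator for $f-\kappa(g+h)$. Its signs are $(-,+,-)$. Since $h_1,g_3<0$, every imitation has coefficients $\lambda_0,\lambda_1,\lambda_2\ge0$ with

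$$\lambda_0f_1<\lambda_1g_1,\qquad \lambda_0f_3<\lambda_2h_3,\qquad \lambda_0f_2>\lambda_1g_2+\lambda_2h_2. \tag{4}$$

Thus $\lambda_0>0$ and $X+Y<1$, so $\alpha+\beta<\gamma$.

For the second inequality, choose $0<a<\alpha/\gamma$ and $0<b<\beta/\gamma$ with $a+b>1$. Replace $-\epsilon$ by $\epsilon$ in the profiles, enforce $X<\alpha/\gamma$ and $Y<\beta/\gamma$, and take $1/(a+b)<\kappa<1/(1+\epsilon)$. The signs become $(+,-,+)$ and all three inequalities in (4) reverse. Again $\lambda_0>0$, and now $X+Y>1$.

*Step 3: Executing the program.* Add a register whose value $\iota$ equals 1 in the reference. For $\lambda>0$, the substitution $(\mathcal A,x(t))\mapsto(\mathcal A/\lambda,\lambda^{-t}x(t))$ preserves imitations and zero weights, and divides every register value by $\lambda$. It therefore suffices to consider imitations with $\iota=1$.

Attach to each node $v$ of $\mathcal H$ a path of $J_v-1$ new nodes with unit weights. Together with $v$, they are registers with values $x_v(t)/x_v(t-1)$ for $T-J_v<t\le T$. Their one-term comparators enforce the signs of all samples of $v$. Add also a register whose value $\gamma_v$ equals $|x_v(T-J_v)|$ in the reference. In an imitation, define

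$$\tilde x_v(t)=\frac{\gamma_v}{|x_v(T-J_v)|}\,x_v(t).$$

This is a run on $\mathcal H$ for weights obtained by a positive diagonal similarity. Those weights have the same signs and zeros as before. We now enforce that $\tilde x$ satisfies the specification.

The modulus of each sample of $\tilde x$ is a product of moduli of register values. All these products are obtained with $O(N)$ multiplications. Since the sample signs are fixed, every value of the program can be written as $\varphi-\psi$, where $\varphi$ and $\psi$ are built from these moduli and $1/2$ by addition and multiplication alone. This costs $O(1)$ operations per step: write a positive input $\xi$ as $(\xi+\xi)-\xi$, interchange the two terms for a negative input, and expand differences and products.

For each positive quantity $\varphi$ in this computation, introduce positive registers $\varphi^-$ and $\varphi^+$, and enforce $\varphi^-<\varphi<\varphi^+$ by the following rules.

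- If $\varphi=|\alpha|$ for a register value $\alpha$, impose $(\varphi^-)^2<\alpha^2<(\varphi^+)^2$.
- If $\varphi=1/2$, impose $\varphi^-+\varphi^-<\iota<\varphi^++\varphi^+$.
- If $\varphi=\psi\chi$, impose $\iota\varphi^-<\psi^-\chi^-$ and $\psi^+\chi^+<\iota\varphi^+$.
- If $\varphi=\psi+\chi$, impose $\varphi^-<\psi^-+\chi^-$ and $\psi^++\chi^+<\varphi^+$.

These are instances of (R2) and (R3). By continuity, all reference values $\varphi^\pm$ can be chosen arbitrarily close to those of $\varphi$. Each inequality of the specification now has the form $\psi<\varphi$ and holds strictly in the reference. We may therefore enforce $\psi^+<\varphi^-$ by (R1).

Every imitation thus yields a solution with the same zero weights on $\mathcal H$. In particular, forced edges are nonzero in every imitation.

*Step 4: Choosing the signs.* All nodes are reachable from $s_0$. Perturb the reference weights and the leader's signal so that the state at time $T+2$ has no zero entry, preserving the signs of its nonzero entries. Let $\hat{\mathcal A}$ be the resulting matrix, and let $\Sigma$ be the diagonal matrix of the signs of this state. Define $\mathcal G$ by the sign pattern of $\Sigma\hat{\mathcal A}\Sigma$.

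The leader is the only source. Hence, for any weak realization, the states of runs at time $T+2$ form exactly $\operatorname{Im}\mathcal C(\mathcal A,\mathcal B)$. The run $\Sigma x$ shows that $\mathcal G$ is $\mathcal{SS}$ herdable. Conversely, suppose $\mathcal G-e$ has a herdable realization $\mathcal A'$, and choose a run with $x'(T+2)\gg0$. Then $(\Sigma\mathcal A'\Sigma,\Sigma x')$ is an imitation in which $e$ has weight zero. Therefore every forced edge is critical.

The construction uses $O(N+\tau)$ nodes and creates no cycle outside $\mathcal H$. A path contains at most $2\tau+2$ nodes of the initial path, one path in $\mathcal H$, fewer than $\tau$ nodes of an attached path, and $O(1)$ further nodes. This gives the bound on the layers. ∎

### B Proof of Proposition 3

The sources of the chain are the entries of the first module and the node $p_0$ of every module. Every path has at most $6w$ edges. Put $T=4w$ and

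$$m_{j,c}=\rho^{2w+2c}\,\theta^{(cw+j)^2}g_c^{\,w}\qquad(0\le j<w,\ 1\le c\le w).$$

*The specification.* Impose the following conditions.

- **(A1)** Every source signal is positive for $-14w\le t\le-5w$. In every module, $x_{p_0}(-8w)>1/2$, and $x_{q_0}(-7w+2+c)<2wg_c$ for every slope $c$.
- **(A2)** In every module, $x_{p_0}(t)<0$ for $|t|\le4w$. In the first module, $x_{e_i}(t)<2\rho^t\theta^{(i+wt)^2}$ for $-w\le t\le2w$.
- **(A3)** In the last module, $x_{v_j}(2w+2c)>m_{j,c}/2$ for all $j$ and $c$.
- **(A4)** Every sparse weight is within a factor 2 of its nominal value.

Condition (A4) is imposed through Lemma 4 and Lemma 5(1). Only $O(w)$ nodes need $O(w)$ samples each, and the other $O(w^2)$ nodes need three. The constants $\theta$ and $\rho^{\pm1}$ take $O(\log w)$ operations. The numbers $\theta^{\ell^2}$ with $0\le\ell\le3w^2$ take $O(w^2)$ operations, using $\theta^{(\ell+1)^2}=\theta^{\ell^2}\theta^{2\ell+1}$. Similar recurrences give all $g_c$ and $g_c^w$ in $O(w)$ operations. The size is therefore $O(w^2)$.

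*The dominant path.* Consider a path from an entry $e_i$ of the first module to the exit $v_j$ of the last. Suppose it carries the source value at time $t$ to the time $2w+2c$. Its length lies between $2w$ and $3w$, so $-w\le t\le2w$.

Write its slopes as $c+d_1,\dots,c+d_w$ and put $d=\sum_kd_k$. Summing (3) gives $i+wt=cw+j-d$. Its nominal weight, multiplied by $\rho^t\theta^{(i+wt)^2}$, is consequently $m_{j,c}\theta^E$, where

$$E=d^2+w\sum_kd_k^2+(w-2j)d. \tag{5}$$

The *straight* path, with all $d_k=0$, starts at $e_j$ at time $c$ and has $E=0$. Every other path has $E\ge1$. Indeed, $|w-2j|\le w$ and $\sum_kd_k^2\ge|d|$ give $E\ge d^2$, while $d=0$ gives $E=w\sum_kd_k^2$. There are at most $w^w$ such paths ending at $v_j$.

*A witness.* Use the nominal weights. Give each $p_0$ a unit impulse at time $-8w$, and give each first entry $e_i$ the signal $\rho^t\theta^{(i+wt)^2}$ on $[-w,2w]$.

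The readouts in (A1) equal $P_{w+2+c}$, which is less than $2wg_c$ by Lemma 5(2). The straight paths give (A3). Adding sufficiently small source values satisfies the sign conditions in (A1) and (A2), whose time intervals are disjoint. This gives a witness of horizon $18w$ for (A1)–(A3), and Lemma 4 adds (A4).

*Forced edges.* Take any solution. All weights are nonnegative, and all source values that affect the readouts in (A1) are positive. Hence $P_{w+2+c}<4wg_c$. By (A4) and Lemma 5(3), the weights are admissible.

By (A2), the probe sources make a nonpositive contribution to $x_{v_j}(2w+2c)$. By (A2), (5) and (2), the paths from the first entries other than the straight path contribute at most

$$2\,w^w16^{w^2}\theta\,m_{j,c}<m_{j,c}/4.$$

Condition (A3) therefore requires the straight path to have nonzero weight. As $j$ and $c$ vary, the straight paths use every crossing of every module. All dense edges are forced. ∎

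### C Proof of Proposition 4

Let $U$ be the set of the $5w$ probe nodes, relays and exits of the ring, and let $\mathcal A_U$ be the corresponding principal submatrix. No edge enters $U$ from outside. Every cycle lies among the $3w$ relays and exits. Thus

$$\Delta(z)=\det(I-z\mathcal A_U)$$

has degree at most $3w$ and constant term 1. Put $m_c=\rho^{2w+c}g_c^{\,w}$.

*The dominant cycle family.* A cycle family consists of crossings with distinct starting nodes, so there are at most $(w+1)^w$ families. The $w$ crossings of slope $c$ form the *straight* family, which has $2w+c$ nodes and nominal weight $m_c$.

Consider any family with $2w+c$ nodes and $k\le w$ crossings. Pad its list of slopes with zeros to obtain $c_1,\dots,c_w$. Summing (3) gives $\sum_lc_l=(2w+c-2k)w\ge cw$. Hence

$$\sum_lc_l(c_l+1)-wc(c+1)=\sum_l(c_l-c)^2+(2c+1)\sum_l(c_l-c)\ge1$$

unless the family is straight. Every other family with $2w+c$ nodes thus has nominal weight at most $\theta m_c$. For admissible weights, (1) and (2) give

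$$\big|\,|\Delta_{2w+c}|-W_c\,\big|<m_c/8, \tag{6}$$

where $W_c$ is the actual weight of the straight family. For nominal weights, it follows that

$$|\Delta_{2w+c}|>\tfrac78m_c,\qquad|\Delta_h|\le(w+1)^w\rho<\eta\quad(h\ge1). \tag{7}$$

*The additional node.* The probe line and the triangles $v_i\to r_i\to r_{i-w}\to v_i$ partition $U$, and all these nodes are reachable from $p_0$. Let $b$ be the unit vector of $p_0$. By Theorem 1, an arbitrarily small change of the nominal weights makes $(\mathcal A_U,b)$ controllable. Choose such weights, preserving the strict bounds in (7) and Lemma 5(2).

The vector polynomial $\operatorname{adj}(I-z\mathcal A_U)b$ has degree less than $5w$. Its coefficients are

$$\mathcal A_U^kb+\Delta_1\mathcal A_U^{k-1}b+\dots+\Delta_kb\qquad(0\le k<5w),$$

and they form a basis of $\mathbb R^{5w}$. As in the controllable canonical form, there is therefore a row vector $\ell$ with $\ell\operatorname{adj}(I-z\mathcal A_U)b=1$. Add a node $f$ with an edge of weight $\ell_v$ from each $v\in U$ for which $\ell_v\ne0$. This fixes the signed digraph $\mathcal H$ and the witness weights.

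For an arbitrary weak realization of $\mathcal H$ and any run, write

$$p(t)=x_{p_0}(t),\qquad q(t)=x_{q_0}(t),\qquad y(t)=x_f(t+1).$$

Identify each signal with its generating series, such as $\sum_tp(t)z^t$. Since $x_U=(I-z\mathcal A_U)^{-1}b\,p$ and $q=Pp$, Cramer's rule gives polynomials $Y$ and $Q$, depending on the weights, with

$$\Delta y=Yp,\qquad\Delta q=Qp,\qquad Q=\Delta P,\qquad\deg Y<5w,\qquad\deg Q<6w. \tag{8}$$

For the witness weights, $Y=1$.

*The specification.* Put $T=8w+1$ and $\varepsilon=2^{-2w^{10}}$. Let $\mathbf 1_0(t)$ be the unit impulse at time 0. For $-6w\le t\le8w$ and $1\le c\le w$, impose the following conditions.

- **(B1)** $|y(t)-\mathbf 1_0(t)|<\varepsilon$ and $|q(t)|<1$.
- **(B2)** $|p(t)|<\eta$ if $1\le t\le3w$, and $|p(t)-\mathbf 1_0(t)|<\varepsilon$ otherwise.
- **(B3)** $|p(2w+c)|>m_c/2$ and $q(w+2+c)<2wg_c$.
- **(B4)** Every sparse weight is within a factor 2 of its nominal value.

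Absolute values are removed by squaring. Only three nodes need more than three samples. The constants are computed in $O(w)$ operations, by repeated squaring and the recurrences for $g_c$ and $g_c^w$. The size is therefore $O(w)$.

*A witness.* Use the witness weights and the source signal $p=\Delta$. Then $y=\mathbf 1_0$ and $q=\Delta P$. In particular, $q(t)=0$ for $t<0$, and $q(t)=P_t+O(w\eta)$ for $0\le t\le8w$. Conditions (B1)–(B3) follow from (7) and Lemma 5(2), with horizon $15w$. The node $f$ has no outgoing edge, so Lemma 4 and Lemma 5(1) add (B4).

*Recovering the determinant.* Now take any solution. We show that its source signal still approximates the coefficients of its determinant. Put

$$\tilde p(z)=1+\sum_{h=1}^{3w}p(h)z^h,$$

and let $M\ge1$ be the largest modulus of a coefficient of $\Delta$ or $Y$. All coefficients of $\tilde p$ have modulus at most 1. Comparing coefficients in $\Delta y=Yp$ and using (B1) and (B2) gives

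$$|\Delta_t-(Y\tilde p)_t|\le9w\varepsilon M\qquad(0\le t<8w). \tag{9}$$

Define $S_k=9w\varepsilon M+\sum_{l\ge k}|Y_l|$. For $1\le k<5w$, apply (9) at $t=3w+k$, where $\Delta_t=0$. This gives $|p(3w)|\,|Y_k|\le S_{k+1}$. By (B3),

$$S_k\le(1+2/m_w)S_{k+1}\le2^{7w^8}S_{k+1}.$$

Since $S_{5w}=9w\varepsilon M$, we obtain

$$S_1\le9w\,2^{35w^9}\varepsilon M\le\sqrt\varepsilon\,M.$$

For $0\le t\le3w$, inequality (9) now gives $|\Delta_t-Y_0\tilde p_t|\le S_1$. At $t=0$ this reads $|1-Y_0|\le S_1$, so $|\Delta_t-\tilde p_t|\le2S_1$. It follows that $M\le1+2\sqrt\varepsilon M$, and hence $M\le2$. Thus $|\Delta_t-\tilde p_t|\le4\sqrt\varepsilon$, and (B2) and (B3) yield

$$|\Delta_t|\le2\eta\quad(t\ge1),\qquad|\Delta_{2w+c}|>m_c/4. \tag{10}$$

*Forced edges.* Let $M'=\max_t|Q_t|$. For $0\le t<6w$, compare coefficients in $\Delta q=Qp$. By (B1), (B2) and (10),

$$|Q_t-q(t)|\le6w\eta(1+M').$$

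Hence $M'\le2$ and $|Q_t-q(t)|\le18w\eta$. Similarly, $Q=\Delta P$ gives

$$|P_t-Q_t|\le6w\eta\max_{k<6w}P_k\qquad(0\le t<6w).$$

This maximum is therefore at most 3, and $|P_t-Q_t|\le18w\eta$. By (B3),

$$P_{w+2+c}<2wg_c+36w\eta\le4wg_c.$$

By (B4) and Lemma 5(3), the weights are admissible. Comparing (6) with (10) gives $W_c>m_c/8$ for every slope $c$. Every dense edge is a factor of some $W_c$, so all dense edges are forced. ∎
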